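# Near-Linear Surrogates for Graph-Based Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions used for data selection are often defined on a dense similarity graph that does not fit in memory. We show that every such function has a surrogate on $\tilde O(n)$ edges, provided only that each term of the function prefers more similar items. The surrogate is built in one pass and is accurate on all feasible sets at once, up to a small random seed set. It therefore preserves every approximation ratio to within $\epsilon$. A multi-stage algorithm attains $1-1/e-\epsilon$ from such surrogates with a near-linear number of term evaluations. More generally, if each term uses $d$ rankings of the items and the budget is $\ell$, then $\tilde\Theta(n\min\{d,\ell\})$ memory is necessary and sufficient for near-optimal selection in one pass. For deep submodular functions of constant depth, including saturated coverage and feature based functions, we obtain a surrogate that is itself submodular and has $O(n\log(en/\ell))$ edges.

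## 1 Introduction

Selecting a small, representative part of a large data set is commonly posed as submodular maximization. Let $V$ be a set of $n$ items and write $f(A|S)=f(A\cup S)-f(S)$. A function $f$ with $f(\emptyset)=0$ is monotone submodular if $f(v|S)\ge f(v|T)\ge0$ whenever $S\subseteq T$. For a budget $1\le\ell\le n$, the problem is

$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le\ell}f(S).\tag{1}$$

The greedy algorithm achieves the factor $1-1/e$ (Nemhauser et al., 1978), which is optimal in polynomial time unless P=NP (Feige, 1998).

On large data, merely storing $f$ is an obstacle. A *graph-based* function has one term for each data point, and that term depends on the similarities between the point and the selected items. This takes $n^2$ numbers. Wei, Iyer and Bilmes (2014) proposed optimizing cheap surrogates in stages, and suggested sparse subgraphs as surrogates for graph-based functions. They analyzed nearest neighbor graphs for facility location under randomly distributed rankings, and noted that their result does not cover general graph-based functions.

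This leaves a basic question. Does *every* graph-based submodular function have a surrogate of near-linear size, for worst-case similarities and every budget?

**Related Work:** For worst-case facility location, Lindgren et al. (2016) show that $\tilde O(n/\ell)$ neighbors per point suffice, for a total of $\tilde O(n^2/\ell)$ edges. Bateni et al. (2017) give a sketch with $\tilde O(n)$ edges for coverage functions; see also McGregor and Vu (2017). This is the closest result to ours. It relies on the fact that a single item saturates a term, which fails already for saturated coverage. Cohen (2016) accelerates greedy selection for terms that combine their few largest similarities. Ene et al. (2025) treat functions that admit linear sketches, at the cost of $\mathrm{poly}(\ell)$ factors in memory.

Another line of work reduces the number of *terms* in a sum of submodular functions, down to $\tilde O(n)$ in the monotone case (Rafiey and Yoshida, 2022; Khanna et al., 2024; Bao et al., 2026). These sparsifiers have multiplicative error on every set. However, each retained term keeps all its edges, so the size can remain quadratic.

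**Our Contributions:** We answer the question affirmatively. Here $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$.

- Every graph-based function has a uniformly accurate surrogate of size $\tilde O(n)$. With $d$ rankings per term, the size is $\tilde O(n\min\{d,\ell\})$. The case $d=n$ covers all sums of monotone submodular functions (Theorem 1).
- A multi-stage algorithm obtains $1-1/e-\epsilon$ efficiently from surrogates of this total size (Theorem 2).
- The bound $n\min\{d,\ell\}$ is necessary, for surrogates and for arbitrary one-pass algorithms that find near-optimal sets (Theorem 3).
- Deep submodular functions of constant depth have *submodular* surrogates, of constant average degree when $\ell=\Omega(n)$ (Theorem 4).

Several ingredients have precedents. Padding a solution with a few random items underlies the results of Lindgren et al. and Bateni et al. Subsampling by magnitude is standard in norm estimation (Indyk and Woodruff, 2005; Błasiok et al., 2017), and Cohen (2017) sketches concave functions through truncations. Our algorithm combines online greedy selection (Streeter and Golovin, 2008) with weights like those of Filmus and Ward (2014). The lower bound uses functions with many peaks, as do Dobzinski and Vondrák (2013).

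**Outline:** Section 2 describes the framework and Section 3 states its guarantees. Section 4 gives surrogates that remain submodular, and Section 5 treats specific functions. All proofs are in the Appendix.

## 2 Multi-Stage Algorithmic Framework

**Graph-based functions:** A *label* is a pair consisting of a type in $[d]$ and a real weight. Write $x\preceq x'$ if the two labels have the same type and the weight of $x$ is at most that of $x'$. An *aggregator* is a function $\Phi$ on finite multisets of labels, with $\Phi(\emptyset)=0$, that satisfies:

- (A1) $\Phi(x|M)\ge\Phi(x|M')\ge0$ whenever $M\subseteq M'$.
- (A2) $\Phi(x|M)\le\Phi(x'|M)$ whenever $x\preceq x'$.

Here $\Phi(A|M)=\Phi(A+M)-\Phi(M)$. Given a finite set $\mathcal T$ of terms, each *edge* $(t,v)\in\mathcal T\times V$ carries a label $x_{tv}$. Let $x_t(S)$ be the multiset of labels $x_{tv}$ with $v\in S$. A function of *width* $d$ is

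$$f(S)=\sum_{t\in\mathcal T}\Phi_t(x_t(S)).\tag{2}$$

Width one is the graph-based case: labels are similarities, and (A2) says that a more similar item is at least as useful. Every sum of monotone submodular functions has width at most $n$, since we can give each item its own type and ignore repetitions.

We treat the aggregators as black boxes. The *size* of a surrogate is the number of edges and numbers it stores. It may evaluate $\Phi_t$ only on multisets of labels of stored edges of $t$.

Put $D=\min\{d,\ell\}$ and assume $n\ge2$. The construction has three parameters: $\epsilon$ and $\eta$, where $1/\epsilon\ge100$ and $1/\eta\ge10^4$ are integers, and $Q\ge1$.

**Seeding:** Draw a uniformly random set $R\subseteq V$ of $r=\lfloor\epsilon\ell\rfloor$ items. For each term $t$, rank its edges of each type by decreasing weight. If $v$ has rank $k$, let $\rho_t(v)$ be the label of rank $2^{\lceil\log_2k\rceil}$ in the same type, or the last label if that rank does not exist. The multiset $Z_t=\rho_t(R)$ has only $O(D\log n)$ distinct labels. Define

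$$h_t(S)=\Phi_t\big(x_t(S\setminus R)\,\big|\,Z_t\big),\qquad h=\sum_th_t,\qquad f_0=\sum_t\Phi_t(Z_t).$$

Also put $a_{tv}=h_t(\{v\})$, $W_t=\sum_va_{tv}$ and $W=\sum_tW_t$. If $W=0$, then $h=0$; we use the constant surrogate $f_0$ and select $R$. Below we assume $W>0$.

**Thinning:** Set

$$K=\min\{2\ell,\ d\lceil\log_22\ell\rceil\},\qquad u=\lceil18\eta^{-1}\ln(\ell/\eta)\rceil,\qquad\gamma=\frac{\eta}{3Ku}.$$

To thin term $t$ at *level* $\theta>0$, let $\sigma=\gamma\theta$ and discard the items with $a_{tv}<\sigma/\ell$. For every other item, let $m_v$ be the largest power of two that is at most $\max\{1,\sigma/a_{tv}\}$. Keep its edge independently with probability $1/m_v$, and give it multiplicity $m_v$. This defines a random monotone submodular function

$$h_t^\theta(S)=\Phi_t\Big(\sum_{v\in S\text{ kept}}m_v\cdot x_{tv}\ \Big|\ Z_t\Big),$$

where $m\cdot x$ denotes $m$ copies of the label $x$.

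**Sampling levels:** No single level suits every set. Low levels retain too many edges, while high levels cannot resolve small values. We therefore let each level measure only values comparable to itself. The ramp $\psi(z)=\min\{1,\max\{0,z-1\}\}$ satisfies

$$\frac1{\ln2}\int_0^\infty\psi(y/\theta)\,d\theta=y\qquad(y\ge0).\tag{3}$$

Let $\tau=W/(Qn)$. For each $t$, draw levels from a Poisson process on $(0,W_t]$ of rate $1/(\tau\ln2)$. Thin the term independently at each drawn level. The surrogate is the monotone function

$$\hat f(S)=f_0+\tau\sum_{(t,\theta)\text{ drawn}}\psi\big(h_t^\theta(S)/\theta\big).\tag{4}$$

This takes one pass over the terms. Use the running total in place of $W$, and whenever it grows from $W'$ to $W''$, retain each stored pair $(t,\theta)$ with probability $W'/W''$. After each term, the stored surrogate has exactly the distribution (4) for the terms read so far.

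**Multi-stage procedure:** The function (4) need not be submodular, and closeness to a submodular function does not by itself allow efficient maximization (Horel and Singer, 2016). Algorithm 1 therefore uses a fresh surrogate at each stage. Put

$$\eta=\epsilon^2,\qquad J=\lceil\epsilon^{-6}\ln n\rceil,\qquad\Lambda=\Big\{\frac{2^iW}{\epsilon n}:0\le i\le\lceil\log_2(n/\epsilon)\rceil\Big\}.$$

All the surrogates are built in the same pass, and they are independent given their common seed $R$. The operation $\mathrm{Trim}(A)$ returns $A$ if $|A|\le\ell$, and a uniformly random $\ell$-subset of $A$ otherwise.

**Algorithm 1** Multi-stage selection from sparse surrogates

*Input:* $R$; surrogates $\hat f_1,\dots,\hat f_J$ with $Q=1$; a surrogate $\hat f_{J+1}$ with $Q=|\Lambda|/\epsilon^3$.

1. For each $\lambda\in\Lambda$, start with the uniform distribution $p_1$ on $V$. For $j=1,\dots,J$:
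   - Draw $v_1,\dots,v_\ell$ independently from $p_j$, and let $X_i=\{v_1,\dots,v_i\}$.
   - Draw $i\in[\ell]$ with probability proportional to $(1-1/\ell)^{\ell-i}$.
   - Set $\phi_j(v)=1-\exp(-\hat f_j(v|X_{i-1})/\lambda)$ for all $v$.
   - Set $p_{j+1}(v)\propto p_j(v)\exp(\epsilon^3\phi_j(v))$.
2. For each $\lambda$, let $S_\lambda$ be the set $X_\ell$ of a uniformly random stage.
3. Let $S$ maximize $\hat f_{J+1}$ among the sets $S_\lambda$. Output $\mathrm{Trim}(S\cup R)$.

## 3 Analysis

We first record what the three steps of the construction achieve. The seed makes the total singleton gain small.

**Lemma 1.** *For every $S$, we have $h(S)\le f(S)$ and $f(S\setminus R)\le f_0+h(S)\le f(S\cup R)$. Moreover, $\mathbb EW\le4n\,\mathrm{OPT}/(\epsilon\ell)$.*

Thinning works for every aggregator, without any continuity in the weights.

**Lemma 2.** *Fix $R$, $t$, $\theta$ and a set $S$ with $|S|\le2\ell$. With probability at least $1-\eta\gamma/\ell$,*

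$$|h_t^\theta(S)-h_t(S)|\le2\eta\,(h_t(S)+\theta).$$

Let $\Psi(S)=\mathbb E[\hat f(S)\mid R]-f_0$, which does not depend on $Q$. This function tracks $h$, and it nearly satisfies the inequality on which greedy selection relies.

**Lemma 3.**

*(a) If $|S|\le2\ell$, then $|\Psi(S)-h(S)|\le21\eta\,h(S)$.*

*(b) If $|B|,|X|\le\ell$, then $\sum_{v\in B}\Psi(v|X)\ge h(B|X)-64\sqrt\eta\,h(B\cup X)$.*

*(c) The expected size of $\hat f$ is $O(QDn\,\eta^{-2}\log^3(n/\eta))$.*

Our main result follows.

**Theorem 1.** *Let $f$ have width $d$. Take $\eta=\epsilon/100$ and $Q=200\epsilon^{-3}\ln(en/\ell)$. The surrogate (4) has expected size*

$$O\big(n\min\{d,\ell\}\,\epsilon^{-5}\log^4(n/\epsilon)\big).$$

*There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le\epsilon\,\mathrm{OPT}$ such that, simultaneously for all $|S|\le\ell$,*

$$f(S\setminus R)-\Delta\le\hat f(S)\le f(S\cup R)+\Delta.\tag{5}$$

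*If $S$ is any $\alpha$-approximate maximizer of $\hat f$ under the budget $\ell$, then $\mathbb Ef(\mathrm{Trim}(S\cup R))\ge(\alpha-4\epsilon)\mathrm{OPT}$.*

The size is independent of the number of terms, the range of the weights and the choice of aggregators. Taking $\alpha=1$ gives a near-optimal one-pass algorithm, with unrestricted computation. The next result is computationally efficient.

**Theorem 2.** *Algorithm 1 returns a feasible set of expected value at least $(1-1/e-O(\epsilon))\mathrm{OPT}$. Its surrogates have expected total size $O(Dn\,\epsilon^{-10}\log^4(n/\epsilon))$. After the pass, it makes $\tilde O(Dn)$ aggregator calls in expectation.*

**Optimality:** A *one-pass algorithm* has unrestricted access to the term it is reading. Between terms it keeps a bit string, which may list edges. It may evaluate an earlier $\Phi_t$ only on multisets of labels of listed edges of $t$, and it cannot recover a dropped edge. Its memory is the number of bits plus the number of listed edges. Computation is free.

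**Theorem 3.** *Let $n\ge2\ell$ and $\epsilon\le10^{-8}$. Every one-pass algorithm with expected ratio $1-\epsilon$ on all functions of width $d$ needs expected memory $\Omega(n\min\{d,\ell\})$ on some instance. The same bound holds for any surrogate, however constructed, that satisfies (5) with $|R|\le\epsilon\ell$ and $\mathbb E\Delta\le\epsilon\,\mathrm{OPT}$.*

For small constant $\epsilon$, Theorem 1 is thus optimal up to logarithmic factors and the word length. The theorem also shows that (A2) is essential. Without it, weights could serve as item names, and quadratic memory would be needed when $\ell=n/2$.

## 4 Surrogate Functions that Remain Submodular

To run an existing greedy solver unchanged, one wants a submodular surrogate. We obtain one for the deep submodular functions of Bilmes and Bai (2017), with no restriction on width.

A function has *depth* $0$ if it is non-negative and modular. It has depth $k$ if it equals $\sum_tg_t(f_t(S))$, where each $f_t$ has depth $k-1$ and each $g_t$ is concave and non-decreasing with $g_t(0)=0$. We write the surrogate as a formula and count its *leaves*, the occurrences of items. At depth one, the leaves are the edges.

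**Theorem 4.** *Let $f$ have depth $k\ge1$, and let $R$ be the random seed. There is a random function $\hat h$ of depth $k$, with an expected*

$$O\big((4k/\epsilon)^{2k}\,\epsilon^{-3}\,n\log(en/\ell)\big)$$

*leaves, such that $\mathbb E\max_{|S|\le\ell}|\hat h(S)-f(S|R)|\le\epsilon\,\mathrm{OPT}$.*

This gives a two-stage procedure: draw $R$, then run any $\alpha$-approximation on $\hat h$. As in Theorem 1, the trimmed union has expected ratio $\alpha-4\epsilon$.

## 5 Instantiations with Real World Submodular Functions

**Saturated coverage:** A term $\min\{\sum_{v\in S}w_{tv},C_t\}$ has width one and depth one. In general it is not a coverage function. For constant $\epsilon$, Theorem 4 replaces any sum of such terms by another with $O(n\log(en/\ell))$ edges. When a fixed fraction of the data is selected, the average item has constant degree.

**Feature based functions:** The same bound holds for $\sum_tg_t(\sum_{v\in S}w_{tv})$, with any number of features and arbitrary concave non-decreasing $g_t$.

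**Facility location and set cover:** For non-negative weights,

$$\max_{v\in S}w_{tv}=\int_0^\infty\min\{1,|\{v\in S:w_{tv}\ge s\}|\}\,ds,$$

and the integral is a finite sum. These functions therefore have depth one. Thus all four families studied by Wei et al. have near-linear submodular surrogates in the worst case.

**Mutual information:** Suppose each location $t$ has a hidden bit $C_t$. Sensor $v$ reports this bit with an independent error whose probability is at most $1/2$ and decreases with $w_{tv}$. Let $\Phi_t$ be the mutual information between $C_t$ and the reports. Conditional independence gives (A1), and the data processing inequality gives (A2). Theorems 1 and 2 apply with $d=1$, given an oracle for $\Phi_t$.

## 6 Discussion

The quadratic memory cost of graph-based selection can be removed whenever each term ranks the items, and the number of rankings determines the worst-case cost in general. Our construction still reads the graph once. Its constants and logarithmic factors are not optimized, and we have not evaluated it empirically.

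Two questions remain. Can the surrogate in Theorem 1 be made submodular and efficiently evaluable for every aggregator? And does the ratio $1-1/e-\epsilon$ require any dependence on the width? Theorem 3 concerns only ratios close to one.

## Appendix

We use two standard facts.

**(F1)** Let $g$ be monotone submodular. If a random set $B\subseteq A$ contains each item with probability at least $p$, then $\mathbb Eg(B)\ge p\,g(A)$. To see this, order $A$ and take expectations in $g(B)\ge\sum_{v\in B}g(v|A_{<v})$.

**(F2)** Let $Y$ be the sum of the points of a Poisson process with finite intensity $\nu$ on $[0,\tau]$. Then $\ln\mathbb Ee^{sY}=\int(e^{sy}-1)\,d\nu(y)$ and $\operatorname{Var}Y\le\tau\,\mathbb EY$. For $N$ such sums, possibly dependent, with means at most $\mu$, the sub-gamma maximal inequality (Boucheron et al., 2013, Section 2.5) gives

$$\mathbb E\max_i|Y_i-\mathbb EY_i|\le\sqrt{2\tau\mu\ln(2N)}+\tau\ln(2N).$$

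### Proof of Lemma 1

The pointwise inequalities follow from (A1), (A2) and $\rho_t(v)\preceq x_{tv}$.

If $v$ has rank $k$, let $v'$ have rank $\lceil k/2\rceil$ in the same type. The label $\rho_t(v')$ has rank at most $k$, so $x_{tv}\preceq\rho_t(v')$. The map $v\mapsto v'$ is at most two-to-one. Hence

$$W_t\le2\sum_{v\in V}\Phi_t(\rho_t(v)|Z_t).$$

Let $g(S)=\sum_t\Phi_t(\rho_t(S))$. This function is monotone submodular and at most $f$. By (A1), the summands with $v\in R$ total at most $\Phi_t(Z_t)$. Therefore $W\le2g(R)+2\sum_{v\notin R}g(v|R)$.

Along a random ordering of $V$, the expected increments of $g$ are non-increasing. Since $r+1\le\ell$, increment number $r+1$ has expectation at most $\mathrm{OPT}/(r+1)$. Thus

$$\mathbb EW\le2\Big(1+\frac{n-r}{r+1}\Big)\mathrm{OPT}\le\frac{4n\,\mathrm{OPT}}{\epsilon\ell}.\qquad\square$$

### Proof of Lemma 2

The discarded items contribute at most $2\sigma$ to $h_t(S)$. Split the other items of $S$ into $S_1$, where $m_v=1$, and $S_2$, where $m_v\ge2$. All of $S_1$ is kept. The function $\Gamma(M)=\Phi_t(M\mid Z_t+x_t(S_1))$ is an aggregator, and

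$$\Gamma(x_{tv})\le a_{tv}\le\sigma/m_v\qquad(v\in S_2).$$

Group $S_2$ into classes by type and multiplicity. Since $m_v\le\ell$, there are at most $K$ classes.

Let $M_0=x_t(S_2)$, and let $M_1$ be its thinned version. For a label $x$ in a class of multiplicity $m$, let $N_M(x)$ count the entries of $M$ in that class that are $\succeq x$. The variable $N_{M_1}(x)/m$ is binomial with mean $N_{M_0}(x)/m$. By Bernstein's inequality,

$$|N_{M_1}(x)-N_{M_0}(x)|\le\eta N_{M_0}(x)+mu$$

fails with probability at most $2e^{-\eta u/3}$. A union bound over the labels gives failure probability at most $4\ell e^{-\eta u/3}\le\eta\gamma/\ell$, by the choice of $u$ and because $K\le2\ell$.

Suppose there is no failure. For either ordering $(M,M')$ of $M_0$ and $M_1$, we then have

$$N_{M'}(x)\ge(1-\eta)N_M(x)-mu.\tag{6}$$

Sort each class of $M$ by decreasing weight, and delete the positions in one residue class modulo $1/\eta$. By (F1), some choice of residue leaves value at least $(1-\eta)\Gamma(M)$. Of the first $N$ entries in a class, at most $(1-\eta)N+1$ remain.

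Next delete the top $mu+1$ remaining entries of each class, or all of them if there are fewer. This costs at most $(mu+1)\sigma/m\le2u\sigma$ per class. By (6), the resulting multiset $M''$ satisfies $N_{M''}(x)\le N_{M'}(x)$ for every $x$. In each class, the $i$-th largest entry of $M''$ is therefore $\preceq$ the $i$-th largest entry of $M'$. By (A1) and (A2),

$$\Gamma(M')\ge\Gamma(M'')\ge(1-\eta)\Gamma(M)-2Ku\sigma.$$

Using both orderings gives $|\Gamma(M_1)-\Gamma(M_0)|\le2\eta\Gamma(M_0)+4Ku\sigma$. Since $\Gamma(M_0)\le h_t(S)$, the total error is at most $2\eta h_t(S)+6Ku\sigma=2\eta(h_t(S)+\theta)$. $\square$

### Proof of Lemma 3

We have $\Psi=\sum_t\Psi_t$, where

$$\Psi_t(S)=\frac1{\ln2}\int_0^{W_t}\mathbb E\,\psi\big(h_t^\theta(S)/\theta\big)\,d\theta.$$

It suffices to prove (a) and (b) for each term.

(a) Let $y=h_t(S)$. Since $y\le W_t$, identity (3) remains true when the integral is restricted to $(0,W_t]$. We compare the two integrands.

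If $\theta>\ell y/\gamma$, every item of $S$ is discarded and both integrands vanish. On the remaining levels, the failure event of Lemma 2 contributes at most $(\ell y/\gamma)(\eta\gamma/\ell)=\eta y$.

Outside the failure event, both integrands equal $1$ when $\theta<y/3$, and both equal $0$ when $\theta>2y$. In between they differ by at most $2\eta(y/\theta+1)\le8\eta$. The total error is at most $(1+40/3)\eta y/\ln2\le21\eta y$.

(b) Put $\zeta=\sqrt\eta\le1/100$, $y=h_t(X)$ and $Y=h_t(X\cup B)$. Let $B_1=\{v\in B:h_t(v|X)\ge\zeta y\}$ and $B_2=B\setminus B_1$. For $v\in B_1$, part (a) gives

$$\Psi_t(v|X)\ge h_t(v|X)-21\eta\,(2y+h_t(v|X))\ge(1-63\zeta)\,h_t(v|X).$$

By submodularity, the items of $B_1$ contribute at least $(1-63\zeta)h_t(B_1|X)$.

If $B_2\ne\emptyset$, then $y>0$. Consider a level in $I=[(\tfrac12+\zeta)y,(1-\zeta)y]$. With probability at least $1-3\eta$, the bound of Lemma 2 holds for $X$, for $X\cup B_2$, and for every $X\cup\{v\}$ with $v\in B_2$. In that case

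$$\theta\le(1-4\eta)y\le h_t^\theta(X)\le h_t^\theta(X\cup\{v\})\le(1+\zeta+4\eta)y\le2\theta.$$

These values all lie on the linear part of the ramp. The ramp increments of the items of $B_2$ therefore sum to

$$\frac1\theta\sum_{v\in B_2}h_t^\theta(v|X)\ge\frac{h_t^\theta(B_2|X)}\theta\ge\frac{h_t(B_2|X)-8\eta Y}\theta.$$

All other levels and outcomes contribute non-negative increments. Also $\frac1{\ln2}\int_Id\theta/\theta\ge1-5\zeta$. Hence $B_2$ contributes at least $(1-63\zeta)h_t(B_2|X)-8\eta Y$. Add the two contributions, and use

$$h_t(B_1|X)+h_t(B_2|X)\ge h_t(B|X),\qquad h_t(B|X)\le Y,\qquad8\eta\le\zeta.$$

(c) An edge with $a_{tv}=a$ is kept at level $\theta$ with probability at most $\min\{1,2a/(\gamma\theta)\}$. It is never kept when $\theta>\ell a/\gamma$. The integral of this probability over $\theta$ is at most $2a(1+\ln\ell)/\gamma$. Since $W/\tau=Qn$, the expected number of kept edges is $O(Qn(1+\ln\ell)/\gamma)$.

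The expected number of drawn pairs is $Qn/\ln2$, and each stores $O(D\log n)$ seed labels. Finally, $1/\gamma=O(D\eta^{-2}\log^2(n/\eta))$. $\square$

### Proof of Theorem 1

The size bound is Lemma 3(c). Let $\Delta=\max_{|S|\le\ell}|\hat f(S)-f_0-h(S)|$. Lemma 1 then gives (5).

Given $R$, each $\hat f(S)-f_0$ is a Poisson sum as in (F2), with mean $\Psi(S)\le2\,\mathrm{OPT}$. The number $N$ of feasible sets satisfies $\ln(2N)\le2\ell\ln(en/\ell)$. By Lemma 1 and the choice of $Q$,

$$\mathbb E[\tau\ln(2N)]\le\epsilon^2\,\mathrm{OPT}/25.$$

By (F2) and Jensen's inequality,

$$\mathbb E\max_{|S|\le\ell}|\hat f(S)-f_0-\Psi(S)|\le\Big(\frac{2\epsilon}5+\frac{\epsilon^2}{25}\Big)\mathrm{OPT}\le\frac\epsilon2\,\mathrm{OPT}.\tag{7}$$

Lemma 3(a) adds at most $0.21\,\epsilon\,\mathrm{OPT}$, so $\mathbb E\Delta\le\epsilon\,\mathrm{OPT}$.

Let $S^*$ be optimal for $f$, and let $S$ be an $\alpha$-approximate maximizer of $\hat f$. By (5), $f(S\cup R)\ge\alpha f(S^*\setminus R)-2\Delta$. By (F1), $\mathbb Ef(S^*\setminus R)\ge(1-\epsilon)\mathrm{OPT}$, and trimming loses at most a factor $1+\epsilon$ in expectation. $\square$

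### Proof of Theorem 2

The size bound follows from Lemma 3(c). A stage needs $O(1)$ aggregator calls per stored edge or level, and each surrogate is used $|\Lambda|$ times.

Condition on $R$. Let $O$ maximize $h$ under the budget, and put $H=h(O)\le\min\{W,\mathrm{OPT}\}$. Let $\lambda$ be the smallest member of $\Lambda$ that is at least $H/(\epsilon^2\ell)$. The stage surrogates have $\tau=W/n\le\epsilon\lambda$, and

$$\lambda\le\frac W{\epsilon n}+\frac{2H}{\epsilon^2\ell}.\tag{8}$$

In the run for this $\lambda$, let expectations include the choice of a uniformly random stage $j$. Write $X=X_{i-1}$ and $G=\mathbb E\Psi(v_i|X)$.

*Telescoping.* Put $c=1-(1-1/\ell)^\ell\ge1-1/e$. The index $i$ has probability $(1-1/\ell)^{\ell-i}/(c\ell)$, so

$$c\,(\ell G+\mathbb E\Psi(X))=\mathbb E\sum_{i=1}^\ell\big(1-\tfrac1\ell\big)^{\ell-i}\Big[\Psi(X_i)-\big(1-\tfrac1\ell\big)\Psi(X_{i-1})\Big]=\mathbb E\Psi(X_\ell).\tag{9}$$

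By Lemma 3(a), this implies $\ell G\le2H$ and hence $G/\lambda\le2\epsilon^2$.

*Regret.* Exponential weights with rate $\beta\le1$ and rewards in $[0,1]$ has regret at most $(\ln n)/\beta+\beta J$ (Freund and Schapire, 1997). With $\beta=\epsilon^3$, this is at most $2\epsilon^3J$. The surrogate $\hat f_j$ is independent of $p_j$ and $X$. Given these, $v_i$ has distribution $p_j$. Using $1-e^{-z}\le z$, we obtain for every item $o$

$$\mathbb E\phi_j(o)\le G/\lambda+2\epsilon^3\le4\epsilon^2.\tag{10}$$

Given $X$, the gain $\hat f_j(o|X)$ is a Poisson sum with points in $[0,\epsilon\lambda]$ and mean $\Psi(o|X)$. By (F2),

$$\mathbb E[\phi_j(o)\mid X]\ge1-e^{-(1-\epsilon)\Psi(o|X)/\lambda}\ge(1-2\epsilon)\min\{\Psi(o|X)/\lambda,\ \epsilon\}.\tag{11}$$

*Large gains are rare.* Let $B=\{o\in O:\Psi(o|X)\le\epsilon\lambda\}$. By (10) and (11), each item of $O$ lies outside $B$ with probability at most $5\epsilon$. Thus $\mathbb Eh(B)\ge(1-5\epsilon)H$ by (F1). Sum (10) over $O$, and apply (11) and Lemma 3(b) with $h(B\cup X)\le2H$:

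$$\ell G+2\epsilon^3\ell\lambda\ge(1-2\epsilon)\,\mathbb E\sum_{o\in B}\Psi(o|X)\ge(1-135\epsilon)H-\mathbb Eh(X).$$

Substituting into (9) and using Lemma 3(a) gives

$$\mathbb Eh(S_\lambda)\ge(1-1/e-O(\epsilon))H-2\epsilon^3\ell\lambda.$$

Now average over $R$. By (8) and Lemma 1, the last term has expectation at most $12\epsilon\,\mathrm{OPT}$.

*Choosing the output.* Given $R$, the surrogate $\hat f_{J+1}$ is independent of the candidates. By (F2), its variances on the $|\Lambda|$ candidates sum to at most $2\epsilon^3W\,\mathrm{OPT}/n$. By Lemma 1 and Jensen's inequality, its largest deviation from its mean on these sets has expectation at most $3\epsilon\,\mathrm{OPT}$. With Lemma 3(a), the selected set therefore satisfies

$$\mathbb Eh(S)\ge(1-1/e)\,\mathbb EH-O(\epsilon)\,\mathrm{OPT}.$$

Finally, $f(S\cup R)\ge f_0+h(S)$ and $f_0+H\ge f(S^*\setminus R)$. Apply (F1) as in the proof of Theorem 1. $\square$

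### Proof of Theorem 3

First suppose $D\ge100$. By decreasing $d$, we may assume that $d$ is even and $\max\{100,D-1\}\le d\le\ell$. Put $q=\lfloor d/20\rfloor$.

*Terms with many peaks.* A Hamming ball of radius $d/4$ contains at most $2^{0.812d}$ subsets of $[d]$. Greedy packing thus gives at least $2^{d/10}\ge q2^q$ sets of size $d/2$ at pairwise distance at least $d/4$. Index $q2^q$ of them as $C(i,z)$, with $i\in[q]$ and $z\in\{0,1\}^q$. For a family $\mathcal P$ of these sets, define

$$g_{\mathcal P}(S)=2|S|-\frac{|S|^2}{2d}+\frac d{512}\sum_{C\in\mathcal P}\Big(1-\frac{8|S\triangle C|}d\Big)_+^2.$$

Each summand has first differences at most $16/d$ and second differences at most $128/d^2$ in absolute value. At most one summand is nonzero at any set. The corresponding bounds for the sum are therefore $32/d$ and $512/d^2$.

The quadratic part has gains in $[1,2]$ and second differences $-1/d$. Hence $g_{\mathcal P}$ is monotone submodular, with gains at most $3$. It does not depend on $\mathcal P$ when $|S|\le3d/8$. As a term on a block of $d$ items of $V$, it has width at most $d$: give those items distinct types and weight $1$, and give all other items weight $0$.

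*The instance.* Let $k=\lfloor\ell/d\rfloor$. Take $p=\lfloor(n-\ell)/d\rfloor\ge k$ disjoint blocks of $d$ items, and a further set $F$ of $\ell-kd/2$ items. Write $S_j$ for the part of $S$ in block $j$.

Draw $Y\in\{0,1\}^{p\times q\times q}$ uniformly. The stream begins with a function $f_Y$. For each block $j$ and each $t\in[q]$, it has the term $g_{\mathcal P}(S_j)$ with $\mathcal P=\{C(i,z):z_t=Y_{jti}\}$. The gains of $f_Y$ are at most $3q$.

Next draw a uniform index $i\in[q]$ and a uniform set $\mathcal J$ of $k$ blocks. Let $\mathcal P_i=\{C(i,z):z\in\{0,1\}^q\}$. The stream ends with the terms of $2000q\,g$, where

$$g(S)=3|S\cap F|+\sum_{j\in\mathcal J}g_{\mathcal P_i}(S_j).$$

The full objective $f=f_Y+2000q\,g$ has optimum at most $6003q\ell$.

*Decoding.* Call a set *canonical* if it consists of $F$ and one set $C(i,z^j)$ in each block $j\in\mathcal J$. Canonical sets have size $\ell$. For a feasible $S$, let $S'$ be a nearest canonical set.

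Compare the values of $g(\cdot)-\frac32|\cdot|$ at $S$ and $S'$. Each missing item of $F$ costs $3/2$, as does each item outside $F$ and the chosen blocks. Within a chosen block, the quadratic part minus $\frac32|S_j|$ is largest at size $d/2$. Being at distance $s$ from the nearest peak costs at least $\frac d{512}\min\{1,8s/d\}\ge s/512$. Since $|S|\le|S'|$,

$$g(S')\ge g(S)+|S\triangle S'|/512.$$

As $2000/512>3$, it follows that $f(S')\ge f(S)$.

On canonical sets, $f$ equals a constant plus $d/512$ times the number of pairs $(j,t)\in\mathcal J\times[q]$ with $z^j_t=Y_{jti}$. A solution of expected ratio $1-\epsilon$ therefore yields guesses for these $kq$ bits whose expected number of errors is at most

$$\frac{512}d\cdot6003\,\epsilon q\ell\le\frac{kq}{10}.$$

*Information.* Form a message from the memory just after $f_Y$ is read. For each term with more than $3d/8$ listed edges, append the $q$ bits that define it. This adds at most one bit per listed edge. The message determines all permitted later calls to the terms of $f_Y$, because calls to the other terms do not depend on $Y$.

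Given the message and the algorithm's coins, we can guess any $Y_{jti}$. We continue the algorithm with index $i$ and a random $\mathcal J$ containing $j$. The error probability, averaged over the entries, is at most $1/10$. By Fano's inequality and the independence of the entries, the message has entropy at least $pq^2/2$. Its expected length is thus $\Omega(pq^2)=\Omega(nD)$.

A surrogate for $f_Y$ as in the statement has expected uniform error at most $6\epsilon q\ell$, since the seed changes values by at most $3\epsilon q\ell$. Maximizing $\hat f+2000q\,g$ then loses at most $12\epsilon q\ell$ in expectation, and the same decoding applies.

*Small $D$.* If $D<100$, use $\lfloor n/2\rfloor$ pairs of items, with one item of each pair marked at random. The first function counts marked items. It is followed by the terms $2\min\{1,|S\cap P|\}$ for $\ell$ random pairs $P$. All terms have width one, and the optimum is $3\ell$.

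Only marked items of chosen pairs can have gain above $2$. A solution of expected ratio $1-\epsilon$ therefore identifies the marks of all but an expected $6\epsilon\ell$ chosen pairs. Each listed edge reveals at most one bit, so the same argument gives $\Omega(n)$, for algorithms and for surrogates. $\square$

### Proof of Theorem 4

Put $\eta=\epsilon/(4k)$. We first note that if $Y\ge0$ has mean $y$ and variance at most $\eta^2y$, then

$$(1-2\eta)\min\{1,y\}\le\mathbb E\min\{1,Y\}\le\min\{1,y\}.\tag{12}$$

Indeed, the gap in the right inequality is $\mathbb E(Y-1)_+$ for $y\le1$ and $\mathbb E(1-Y)_+$ for $y\ge1$. It is at most $\frac12\eta\sqrt y$, which suffices for $y\in[1/2,2]$. It is also at most $\eta^2y/(4|1-y|)$, because $(z-c)_+\le z^2/(4c)$ for $c>0$. This suffices for all other $y$.

**Claim.** For every $h$ of depth $j$, there is a finite measure $\nu$ on depth-$j$ formulas $\varphi$ with values in $[0,1]$ such that

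$$(1-2\eta)^jh(S)\le\int\varphi(S)\,d\nu\le h(S),\qquad\int\deg_\varphi(v)\,d\nu\le\eta^{-2j}h(\{v\}).$$

Here $\deg_\varphi(v)$ counts the leaves labelled $v$.

For $j=0$, give mass $h(\{v\})$ to the indicator of $v\in S$.

For $j\ge1$, the claim is preserved under non-negative combinations. On the finitely many arguments that occur, each concave $g_t$ agrees with a non-negative combination of truncations $\min\{\cdot,c\}$. It therefore suffices to treat $h=\min\{1,h'\}$, where $h'$ has depth $j-1$ and measure $\nu'$.

Let $A=\{v:h'(\{v\})\ge1\}$. Draw formulas $\varphi_1,\varphi_2,\dots$ from a Poisson process of intensity $\nu'/\eta^2$, and let $\nu$ be the law of

$$\varphi(S)=\min\Big\{1,\ |S\cap A|+\eta^2\sum_i\varphi_i(S\setminus A)\Big\}.$$

If $S$ meets $A$, then $\varphi(S)=h(S)=1$. Otherwise, the Poisson sum has mean $y=\int\varphi'(S)\,d\nu'(\varphi')$ and variance at most $\eta^2y$. The bounds on values then follow from (12) and induction.

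Each item of $A$ needs one leaf. Any other item has expected degree at most $\eta^{-2}\eta^{-2(j-1)}h'(\{v\})=\eta^{-2j}h(\{v\})$. This proves the claim.

Conditioning on $R$ only shifts the concave functions, so $h=f(\cdot|R)$ has depth $k$. Put $W=\sum_vh(\{v\})$. The random-order argument of Lemma 1 gives $\mathbb EW\le n\,\mathrm{OPT}/(\epsilon\ell)$. If $W=0$, take $\hat h=0$.

Otherwise take $Q$ as in Theorem 1 and $\tau=W/(Qn)$. Draw formulas $\varphi_i$ from a Poisson process of intensity $\nu/\tau$, and set $\hat h=\tau\sum_i\varphi_i$. This function has depth $k$, and its expected number of leaves is at most $\eta^{-2k}Qn$.

On feasible sets, its bias is at most $2k\eta\,\mathrm{OPT}=\epsilon\,\mathrm{OPT}/2$. The calculation leading to (7) bounds its expected uniform deviation from its mean by $\epsilon\,\mathrm{OPT}/2$. $\square$
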